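# Signaling Through Routing in Bounded-Degree Queueing Networks: A Polylogarithmic Bound on the Price of Decentralization

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete-time network of $N$ service stations joined by two-way links of unit capacity is studied. The graph is arbitrary, apart from a bound on its degrees. Arrivals are Bernoulli, with station-dependent rates bounded away from $0$ and $1$. Service times are geometric, with arbitrary station-dependent rates. Each station's controller knows the graph and the rates and has a private coin, but observes only its own queue and the customers crossing its own links. No messages are exchanged, so information can travel only with customers. The cost is the long-run average number of customers in the network.

It is shown that, at every stabilizable load, such controllers achieve the optimal centralized cost up to a factor $O(\log^7 N)$. Both costs are determined, up to powers of $\log N$, by a static convex program over cuts. On a fixed graph, the ratio of the two optimal costs tends to one as the rates approach the stability boundary, whatever the number of bottlenecks. The ratio cannot be bounded by a constant: on some expander networks it is at least of order $\log\log N$.

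## 1 Introduction

Communication, computing and transportation networks relieve congestion by moving work between neighboring sites. Optimal routing is best understood for small systems with one fully informed controller (Hajek 1984; Lin and Kumar 1984). For general networks, backpressure policies are throughput optimal (Tassiulas and Ephremides 1992). They also minimize workload in heavy traffic under complete resource pooling (Dai and Lin 2008). These policies require neighbors to report their queue lengths. Work on load balancing with little communication also assumes a separate channel for messages (Gamarnik et al. 2018; Zhou et al. 2020).

Much less is known when no such channel exists. Cogill et al. (2006) treat a small decentralized system by approximate dynamic programming. The closest work is that of Ouyang and Teneketzis (2014). For two identical stations, they show that routing decisions can double as signals, and that a threshold policy then attains the optimal centralized average cost exactly. Their proof uses the symmetry of the two stations. It also uses the fact that both controllers see every action, which permits the common information approach (Mahajan 2013; Nayyar et al. 2013).

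We consider the same problem with many unequal stations and linear holding costs. An action is now seen only at the two ends of one link, so in general no observation is common to all controllers. Signals are also no longer free. An overloaded region may have to use its outgoing links almost continuously, and a signal in either direction then takes capacity away from useful traffic. An empty station cannot signal at all.

Three questions arise. How much is lost when routing is the only means of communication? What should the controllers signal? Does the equality found for two stations survive in any form? They are answered in Sections 5–7 and revisited in Section 8.

### Contribution of the paper

Let $J_c$ and $J_d$ be the optimal centralized and decentralized costs in the model of Section 2. Assume that the network is stabilizable, that degrees are at most $\Delta$, and that arrival rates lie in $[a,1-a]$. We prove the following, with constants that depend only on $a$ and $\Delta$.

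1. $J_d\le C(\log N)^7J_c$, uniformly in the graph and the rates (Theorem 1).
2. $J_d\le J_c+CN^3J_c^{2/3}\log^{3/2}(2+J_c)$. Thus $J_d/J_c\to1$ in heavy traffic on a fixed graph (Theorem 2).
3. There are arbitrarily large networks with $J_d\ge c(\log\log N)J_c$ (Theorem 3).

We know of no earlier comparison of $J_d$ and $J_c$ that is uniform over topologies and loads.

Several ideas are borrowed.

- Bansal and Feldheim (2022) used the decomposition of Räcke (2002) to balance balls among bins on a graph, with global information. Okechukwu (2026a,b) proved lower bounds for monotone local rules in that model and sharpened their upper bounds. We use the same decomposition to decide who signals to whom.
- Kanoria et al. (2011) studied centralized control of storage on homogeneous grids. Their comparison of the fluctuations inside a set with the capacity of its boundary also underlies Lemma 1.
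- Coding by timing goes back at least to Anantharam and Verdú (1996). Scheduling by random delays is due to Leighton et al. (1994). The policy of Section 6 is a discrete-review policy in the spirit of Harrison (1998).

### Organization

Section 2 formulates the problem and the static program. Section 3 collects properties that do not depend on the information structure. Section 4 constructs a decentralized policy $\hat g$, and Section 5 analyzes it. Section 6 treats heavy traffic and Section 7 treats expanders. Section 8 concludes. The lemmas are proved in the appendices.

### Notation

For stochastic processes, subscripts denote time and superscripts denote stations. For a set $S$ of stations, $y(S)=\sum_{i\in S}y_i$, and $\partial S$ is the set of links with exactly one end in $S$. The letters $c,C$ denote positive constants that depend only on $a$ and $\Delta$ and may change from line to line. We put $\ell=1+\log N$.

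## 2 System Model and Problem Formulation

### System Model

The stations are the vertices of a connected simple graph $G=(V,E)$ with $N\ge2$ vertices. In slot $t$, station $i$ has an arrival $A^i_t\sim\mathrm{Bernoulli}(\lambda_i)$ and a potential departure $D^i_t\sim\mathrm{Bernoulli}(\mu_i)$. All these variables are independent.

After the arrivals and departures, controller $i$ sends $U^{ij}_t\in\{0,1\}$ customers to each neighbor $j$. The queues start empty and evolve by
$$\overline X^i_t=(X^i_t-D^i_t)^++A^i_t,\qquad X^i_{t+1}=\overline X^i_t+\sum_j\big(U^{ji}_t-U^{ij}_t\big),\tag{1}$$
subject to $\sum_jU^{ij}_t\le\overline X^i_t$. For two identical stations these are the dynamics of Ouyang and Teneketzis (2014).

In a *decentralized* policy, $U^{ij}_t$ is a function of
$$I^i_t=\big\{X^i_{0:t},\ A^i_{0:t},\ D^i_{0:t},\ (U^{ij}_{0:t-1},U^{ji}_{0:t-1})_{j\text{ adjacent to }i}\big\}.$$
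When the queue is empty, $D^i_t$ has no effect on the system, so observing it then amounts to tossing a private coin. In a *centralized* policy, $U^{ij}_t$ is a function of all the $I^k_t$. Policies of both kinds may be designed with knowledge of $G$ and the rates.

**Assumption 1.** All degrees are at most $\Delta$, and $a\le\lambda_i\le1-a$ for all $i$, where $a>0$.

**Assumption 2.** $\lambda(S)<\mu(S)+|\partial S|$ for every nonempty $S\subseteq V$.

Both assumptions are in force throughout. There is no further restriction on $\mu_i\in[0,1]$. In particular, individual stations may be overloaded.

### 2.1 The average cost problem

The cost of a policy $g$ is
$$J^g=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbf E\,X^i_t .$$
Let $J_c$ and $J_d$ be its infima over centralized and decentralized policies. We call $J_d/J_c\ge1$ the *price of decentralization*.

### 2.2 The static problem

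A *plan* assigns to each link a mean flow $f_{ij}=-f_{ji}\in[-1,1]$ such that
$$\varepsilon_i:=\mu_i-\lambda_i+\sum_jf_{ij}\ge0\qquad\text{for all }i.$$
Let $H$ be the graph $G$ with an extra vertex $o$ joined to every station. A plan gives each edge of $H$ a *slack*: $\delta_{ij}=1-|f_{ij}|$ on links, and $\delta_{io}=\varepsilon_i$.

Let $\delta(S)$ be the total slack of the edges of $H$ with exactly one end in $S$. Define
$$\kappa_i(f)=\min_{S:\ i\in S\subseteq V}\delta(S),\qquad \Phi=\min_f\sum_i\frac1{\kappa_i(f)}.\tag{2}$$
Thus $\kappa_i(f)$ is the largest rate at which station $i$ can reach idle servers through spare link capacity. Each $\kappa_i$ is concave, so (2) is a convex program.

The max-flow min-cut theorem, applied with slightly increased arrival rates, gives a plan with all $\varepsilon_i>0$. Hence $\Phi<\infty$. Every plan satisfies
$$\delta(S)\le\mu(S)+|\partial S|-\lambda(S).\tag{3}$$
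Taking $S=\{i\}$ shows that $\Phi\ge N/(\Delta+1)$.

## 3 Qualitative Properties of Routing Policies

The static problem bounds the cost of every policy from below.

**Lemma 1.** $J_c\ge c\,\Phi/\ell$.

*Proof.* See Appendix A.

We describe our policies by *orders* $O^{ij}_t\in\{0,1\}$. A station executes as many of its orders as its queue allows, and drops the rest. Its *nominal input* is
$$\Gamma^i(s,t)=\sum_{r=s}^{t-1}\Big(A^i_r-D^i_r+\sum_j\big(O^{ji}_r-O^{ij}_r\big)\Big).$$
The next lemma shows that dropped orders can be ignored in upper bounds.

**Lemma 2.** $X^i_t\le2\Delta+1+\max_{0\le s\le t}\Gamma^i(s,t)$.

*Proof.* See Appendix A.

We also need a plan that leaves room for signals on every link. Put
$$h=\frac1{4\Delta N\Phi}\le\frac1{2N^2}.$$

**Lemma 3.** There are a plan $f$ and capacities $\delta_e\in[h,N/\Phi]$ on the edges of $H$, not exceeding the slacks of $f$, such that the minimum $i$–$o$ cuts $\kappa_i$ for these capacities satisfy $\sum_i1/\kappa_i\le3\Phi$.

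*Proof.* See Appendix A.

In Sections 4–6 and their appendices, $f$, $\delta_e$ and $\kappa_i$ are the objects of Lemma 3, and $\delta(S)$ is computed from these capacities. Since $N/\Phi=4\Delta N^2h\le\Delta+1$, every $\delta_e$ and every $\kappa_i$ lies in the interval
$$\big[\,h,\ C\min(1,N^2h)\,\big].\tag{4}$$

The fluctuations at station $i$ are described by
$$\xi^i_t=A^i_t-D^i_t-(\lambda_i-\mu_i),\qquad M^i(t)=\sum_{s<t}\xi^i_s .$$
Each $\xi^i_t$ has mean zero, takes values in an interval of length $2$, and has variance in $[a(1-a),1/2]$. We use two classical inequalities.

**Property 1** (Hoeffding 1963). If $S_1,\dots,S_n$ are the partial sums of $n$ distinct variables $\xi^i_t$, taken with weights in $[0,1]$, then $\mathbf P(\max_k|S_k|\ge x)\le2e^{-x^2/(2n)}$.

**Property 2** (Kingman 1962, 1964). Let $Y_1,Y_2,\dots$ be independent, and let $\beta,\theta>0$.

(a) If $\mathbf Ee^{Y_n/\beta}\le e^{\theta/\beta}$ for all $n$, then $\mathbf E\sup_{k\ge0}\sum_{n\le k}(Y_n-\theta)\le\beta$.

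(b) If the $Y_n$ are identically distributed with mean at most $-\theta$ and variance $v$, then $\mathbf E\sup_{k\ge0}\sum_{n\le k}Y_n\le v/(2\theta)$.

## 4 The Decentralized Policy $\hat g$ and Preliminary Results

Under $\hat g$ the links carry the mean flows $f$. The stations are also arranged in a forest. Each station periodically passes its surplus or deficit to its parent, where fluctuations of opposite sign cancel. These transfers use only slack capacity. They follow a fixed timetable, so no signal has to carry an address.

### 4.1 Streams and signals

Give the links colors $\chi(e)\in\{0,\dots,2\Delta-1\}$, with adjacent links colored differently. Suppose each link $e$ is assigned a power of two $p_e\ge2\Delta$. The slots $t\equiv\chi(e)\pmod{p_e}$ are *reserved* on $e$, in both directions. Adjacent links never share a reserved slot.

**Streams.** To *stream* over $e$ at rates $\rho_t\in[0,1-1/p_e]$, the sender adds $\rho_t$ to a credit in every slot. In each unreserved slot in which the credit is at least one, it orders one customer and subtracts one.

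A reserved slot raises the credit by at most $1-1/p_e$. Each of the next $p_e-1$ slots lowers it by at least $1/p_e$, until it is below one. So the credit stays in $[0,2)$, and the number of orders in any interval differs from $\sum\rho_t$ by less than two.

**Signals.** A *signal of length $b$* from $i$ to $j$ occupies $2b$ consecutive reserved slots, labeled alternately $+$ and $-$. To transmit a sign, controller $i$ orders one customer in the first slot that has this label and has $A^i_t=1$. This order is given top priority. It is always executed, because $\overline X^i_t\ge A^i_t$.

The receiver therefore sees either the correct sign or nothing, and the sender knows which. Call the signal *jammed* if $A^i_t=0$ in all its $+$ slots or in all its $-$ slots. A signal that is not jammed gets through. Jamming has probability at most $2e^{-ab}$ and depends only on the sender's arrivals in those slots. In particular, it does not depend on the queue lengths.

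### 4.2 The forest

The *length* of a path in $H$ is the sum of $1/\delta_e$ over its edges. Let $r_i$ be the integer power of two in $(\kappa_i/2,\kappa_i]$. Then $\sum_i1/r_i\le6\Phi$.

**Lemma 4.** There are parents $\pi(i)\in V\cup\{o\}$ and random simple paths $P_i$ in $H$ from $i$ to $\pi(i)$ with the following properties.

(i) The stations form a forest of binary trees with at most $1+\log_2N$ levels. The roots are the stations with $\pi(i)=o$. The number $r_i$ is constant on each tree.

(ii) $P_i$ avoids $o$ unless $\pi(i)=o$.

(iii) $\sum_ir_i\,\mathbf P(e\in P_i)\le C\ell^4\delta_e$ for every edge $e$ of $H$.

(iv) $\sum_ir_iL_i\le C\ell^4N$, where $L_i$ is the largest possible length of $P_i$.

*Proof.* See Appendix B.

### 4.3 The timetable

For each edge $e$ of $H$, let $p_e$ be the least power of two that is at least $\max(2\Delta,1/\delta_e)$. By (4), $p_e\le C/\delta_e$. For powers of two $b,m,\gamma$, put
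$$w_e=4bmp_e,\qquad q_i=\gamma b/r_i .$$
The intervals $[nw_e,(n+1)w_e)$ are the *frames* of $e$.

A *carrier* of station $i$ consists of a launch time $t_1$ and a path $e_1,\dots,e_k$ from the support of $P_i$. It occupies $e_j$ from time $t_j$ to time $t_{j+1}=t_j+2w_{e_j}$, and it is *delivered* at time $t_{k+1}$. On $e_j$ it is assigned to the first frame that starts at or after $t_j$. This frame ends by $t_{j+1}$.

**Lemma 5.** There are powers of two $\gamma\le C\ell^4$ and $m\le C\ell$, not depending on $b$, for which the $q_i$ are integers and there is a deterministic set of carriers such that:

(i) station $i$ launches exactly one carrier in each interval $[nq_i,(n+1)q_i)$, $n\ge0$;

(ii) at most $m$ carriers are assigned to any frame;

(iii) $\sum_i\Lambda_i/q_i\le C\ell N$, where $\Lambda_i$ is the longest travel time of a carrier of $i$.

*Proof.* See Appendix B.

Split the reserved slots in each frame of a link into $m$ *berths* of $4b$ consecutive reserved slots. Give each carrier assigned to the frame its own berth. The timetable is fixed in advance and is known to all controllers.

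### 4.4 The policy

Let $n_i$ be the number of stations in the subtree of $i$. Let $b$ and $k_i$ be the least powers of two such that
$$b\ge K'\log(1/h),\qquad k_i\ge n_i\Big(2+\frac{K\ell q_i}{b^2}\Big).\tag{5}$$
The constants $K,K'\ge1$ are chosen in Lemma 8. Put $\tau_i=k_iq_i$ and $\beta_i=bk_i$.

*Window $n$* of station $i$ is the interval $[n\tau_i,(n+1)\tau_i)$. It contains exactly $k_i$ launches of $i$. If $j$ is a child of $i$, then $q_j=q_i$ and $\tau_j$ divides $\tau_i$.

The policy $\hat g$ has three rules.

1. **Mean flows.** Station $i$ streams to each neighbor $j$ at rate $f_{ij}^+$. This is possible because $|f_{ij}|\le1-\delta_{ij}\le1-1/p_{ij}$.

2. **Carriers.** A carrier has a *value* $\sigma\in\{-1,0,1\}$. Suppose it is to cross a link from $u$ to $v$. If $\sigma=0$, nothing is ordered. Otherwise $u$ signals $\sigma$ in the first half of the berth. If the signal does not get through, the value becomes $0$. If it does, the second half of the berth is used as follows:
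   - when $\sigma=1$, station $u$ orders $b-1$ more customers to $v$;
   - when $\sigma=-1$, station $v$ orders $b+1$ customers to $u$.

   In both cases the net order from $u$ to $v$ is $\sigma b$. On an edge leading to $o$, nothing is done.

3. **Batches.** At the end of its window $n$, station $i$ computes the *batch*
$$Z_i(n)=\Big\lfloor\frac{M^i((n+1)\tau_i)}b\Big\rfloor-\Big\lfloor\frac{M^i(n\tau_i)}b\Big\rfloor+\big(\text{delivered values of its children's batches due in window }n\big).$$
In window $n+1$ it gives the value $\operatorname{sign}Z_i(n)$ to its first $\min(|Z_i(n)|,k_i)$ carriers, and the value $0$ to the others. These $k_i$ carriers are the carriers of the batch. The batch is *due* at time $(n+2)\tau_i+\Lambda_i$, by which time they have all been delivered. Carriers launched in window $0$ have value $0$.

Each controller uses only its own arrivals and departures and the signals on its own links. Hence $\hat g$ is decentralized.

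## 5 Arbitrary Load

### 5.1 Analysis

**Theorem 1.** Under Assumptions 1 and 2,
$$c\,\Phi/\ell\ \le\ J_c\ \le\ J_d\ \le\ J^{\hat g}\ \le\ C\ell^6\,\Phi .$$
In particular, $J_d\le C\ell^7J_c$.

The proof has four steps. The first shows that carriers passing through a station have little effect on it. The second shows that batches remove what remains, apart from exceptional terms. The third estimates those terms, and the fourth sums over the stations.

#### Step 1

Let $\mathrm{In}^i(s,t)$ be the total value of the carriers delivered to $i$ during $[s,t)$. Let $\mathrm{Out}^i(s,t)$ be the total value launched by $i$ during $[s,t)$. Let $\mathrm{Jam}^i(s,t)$ count the berths that start in $[s,t)$, have sender $i$, and are jammed.

**Lemma 6.** Under $\hat g$,
$$\Gamma^i(s,t)\le\Psi^i(s,t)-\tfrac34h(t-s)+Cbm,$$
where
$$\Psi^i(s,t)=M^i(t)-M^i(s)+b\big(\mathrm{In}^i(s,t)-\mathrm{Out}^i(s,t)+\mathrm{Jam}^i(s,t)\big).$$

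*Proof.* See Appendix C.

#### Step 2

The *constituents* of the batch $(i,n)$ are the batch itself and, recursively, the constituents of the children's batches due in window $n$. Let $\Xi_i(n)$ be the sum, over all constituents $(j,n')$, of the increment of $M^j$ over window $n'$ of $j$. Put
$$R_i(n)=\max_{n\tau_i\le t\le(n+1)\tau_i}|M^i(t)-M^i(n\tau_i)|.$$
Define two events.

- $F_i(n)$: either $R_i(n)>\beta_i$, or some constituent $(j,n')$ has $|\Xi_j(n')|>\beta_j/2$.
- $F'_i(n)$: some berth of a carrier of a constituent other than $(i,n)$ is jammed.

The exceptional terms at station $i$ are
$$Y^1_n=(2R_i(n)+3\beta_i)1_{F_i(n)},\qquad Y^2_n=4\beta_i1_{F'_i(n)},\qquad Y^3_n=b\,\mathrm{Jam}^i\big(n\tau_i,(n+1)\tau_i\big).$$

**Lemma 7.** If $s\le t$ lie in windows $n_0$ and $n_1$ of station $i$, then
$$\Psi^i(s,t)\le C\beta_i+2b\sum_{j:\ \pi(j)=i}\frac{\Lambda_j}{q_j}+\sum_{n=n_0}^{n_1}\big(Y^1_n+Y^2_n+Y^3_n\big).$$

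*Proof.* See Appendix C.

#### Step 3

Put $\theta_i=\min(\beta_i,\,h\tau_i/4)$.

**Lemma 8.** The constants $K,K'$ can be chosen, depending only on $a$ and $\Delta$, so that the following holds. For each $\nu\in\{1,2,3\}$, the variables $Y^\nu_0,Y^\nu_1,\dots$ are independent, and $\mathbf Ee^{Y^\nu_n/\beta_i}\le e^{\theta_i/\beta_i}$.

*Proof.* See Appendix C.

#### Step 4

*Proof of Theorem 1.* The first inequality is Lemma 1, and the next two hold by definition. We prove the last.

In the setting of Lemma 7 we have $t-s\ge(n_1-n_0-1)^+\tau_i$. Therefore
$$\tfrac34h(t-s)\ge3\theta_i(n_1-n_0+1)-6\beta_i .$$
Lemmas 2, 6 and 7 now give
$$X^i_t\le C(\beta_i+bm)+2b\sum_{j:\ \pi(j)=i}\frac{\Lambda_j}{q_j}+\sum_{\nu=1}^3\max_{n_0\le n_1}\sum_{n=n_0}^{n_1}(Y^\nu_n-\theta_i).$$
By Lemma 8 and Property 2(a), applied backward from $n_1$, each maximum has mean at most $\beta_i$. Summing over $i$ and using Lemma 5,
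$$\sum_i\mathbf EX^i_t\le C\sum_i\beta_i+C\ell Nb .$$

By (5), $\beta_i\le2n_i(2b+K\ell\gamma/r_i)$. A station belongs to at most $C\ell$ subtrees, and $r_i$ is constant on each tree. Hence $\sum_in_i\le C\ell N$ and $\sum_in_i/r_i\le C\ell\Phi$. It follows that
$$\sum_i\mathbf EX^i_t\le C\ell^6\Phi+C\ell Nb .$$
Finally,
$$Nb\le CN\big[\log(4\Delta N^2)+\log(\Phi/N)\big]\le C(\ell N+\Phi)\le C\ell\Phi .\qquad\square$$

### 5.2 The case of identical stations

**Corollary 1.** Under Assumption 1, if $\lambda_i=\lambda$ and $\mu_i=\lambda+\varepsilon$ for all $i$, with $\varepsilon>0$, then
$$\frac{J_d}N\le C\Big(1+\frac1{N\varepsilon}\Big)\log^6\big(2+\min(N,1/\varepsilon)\big).$$

*Proof.* For the plan $f=0$ we have $\delta(V)=N\varepsilon$, and $\delta(S)\ge1$ for every other nonempty $S$. So $\Phi\le N+1/\varepsilon$, and Theorem 1 settles the case $N\le1/\varepsilon$.

Otherwise, root a spanning tree and repeatedly remove a minimal rooted subtree with at least $1/\varepsilon$ stations. Attach what is left at the end to an adjacent piece. The pieces are connected and have between $1/\varepsilon$ and $C/\varepsilon$ stations. Apply Theorem 1 to each piece separately. $\square$

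Without routing, the mean queue length is of order $1/\varepsilon$. Corollary 1 reduces it to a power of $\log(1/\varepsilon)$ on any connected bounded-degree graph with at least $1/\varepsilon$ stations, even a line.

## 6 Heavy Traffic

**Theorem 2.** Under Assumptions 1 and 2,
$$J_d\le J_c+CN^3J_c^{2/3}\log^{3/2}(2+J_c).$$
In particular, fix $G$ and $a$, and let the rates vary so that $\min_{S\neq\emptyset}\big(\mu(S)+|\partial S|-\lambda(S)\big)\to0$. Then $J_d/J_c\to1$.

The proof has three steps. First, the controllers broadcast coarse summaries of their histories. Second, they imitate a centralized policy as well as these summaries allow. Third, we bound the resulting cost.

Put $\alpha=h^{1/3}$ and $\eta=\alpha h$. On every link let $p_e=p$, the least power of two that is at least $5\Delta/\eta$. In this section,
$$b=\lceil K''\log(1/h)\rceil,\qquad T=4N^2b^2p .$$
Since $N,p\le h^{-C}$, the constant $K''$ can be chosen so that
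$$2T+1\le2^b,\qquad(2\Delta T)^2\cdot4N^2be^{-ab}\le1.\tag{6}$$

#### Step 1

*Period $n$* is the interval $[nT,(n+1)T)$. The *total* of station $j$ for a period is the sum of $A^j_t-D^j_t$ over that period. By (6), a total can be transmitted with $b$ signals of length $b$. This takes $2b^2p$ slots, and both ends know whether the transmission succeeded.

Fix a spanning tree. In a *sweep*, each station $j$ is taken in turn, and the tree edges are visited in order of their distance from $j$. On each edge, the end nearer to $j$ transmits the oldest total of $j$ that it holds and has not yet passed on over that edge, if there is one. A sweep takes at most $2N^2b^2p$ slots. We perform two sweeps in every period.

Call period $n$ *late* if, at its start, some controller lacks some total for the periods $0,\dots,n-2$. Let $\mathrm{Late}(s,t)$ count the slots of $[s,t)$ that belong to late periods.

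**Lemma 9.** $\mathbf E\max_{s\le t}\big[\Delta\,\mathrm{Late}(s,t)-\eta(t-s)/5\big]\le3$.

*Proof.* See Appendix D.

#### Step 2

Take a centralized policy $g$ with $J^g\le J_c+1$. Let $U^{ij,g}_t$ and $X^{i,g}_t$ be the actions and queue lengths it would produce. Let $\mathcal S$ be the $\sigma$-field generated by all the totals, and put
$$u^{ij}_t=\mathbf E[U^{ij,g}_t\mid\mathcal S],\qquad x^i_t=\mathbf E[X^{i,g}_t\mid\mathcal S],\qquad\overline M^i(t)=\mathbf E[M^i(t)\mid\mathcal S].$$
Different periods are independent, so $u^{ij}_t$ depends only on the totals of periods up to the one containing $t$. By exchangeability, $\overline M^i$ is the linear interpolation of $M^i$ between multiples of $T$.

Use $(X-D)^+\ge X-D$ in (1), sum over $[s,t)$, and condition on $\mathcal S$. Since $x^i_s\ge0$, this gives
$$\overline M^i(t)-\overline M^i(s)+(\lambda_i-\mu_i)(t-s)+\sum_{r=s}^{t-1}\sum_j(u^{ji}_r-u^{ij}_r)\le x^i_t.\tag{7}$$

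Define a decentralized policy $\tilde g$ as follows. The controllers perform the sweeps. If controller $i$ holds all totals of periods $0,\dots,n-2$ at the start of period $n\ge2$, then during that period it streams to each neighbor $j$ at rate
$$(1-\alpha)u^{ij}_{t-2T}+\alpha f^+_{ij}\ \le\ 1-\eta\ \le\ 1-1/p .$$
In all other cases it streams at rate zero.

#### Step 3

*Proof of Theorem 2.* Put $W(t)=M^i(t)-\overline M^i(t-2T)$, and let $2T\le s\le t$. During $[s,t)$, signals bring at most $\eta(t-s)/5+\Delta$ orders into station $i$.

Split the sum of $A^i_r-D^i_r$ into the fractions $1-\alpha$ and $\alpha$. For the first fraction, apply (7) on $[s-2T,t-2T)$. For the second, use $\varepsilon_i\ge h$. This gives
$$\Gamma^i(s,t)\le x^i_{t-2T}+|W(t)|+|W(s)|+\alpha\big(M^i(t)-M^i(s)\big)+\Delta\,\mathrm{Late}(s,t)-\tfrac45\eta(t-s)+C .$$
We use the four shares $\eta(t-s)/5$ of the negative term as follows.

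- By Property 2(b), $\mathbf E\max_s\big[\alpha(M^i(t)-M^i(s))-\eta(t-s)/5\big]\le2\alpha/h$.
- Lemma 9 handles the late periods.
- Each $W(s)$ is a sum of at most $3T$ variables $\xi^i_r$ with weights in $[0,1]$. By Property 1 and a union bound over $s$, for every $y\ge0$,
$$\mathbf E\max_s\big[|W(s)|-\eta(t-s)/5\big]\le y+C(T/\eta)e^{-y^2/(6T)}.$$
Take $y^2=6T\log(T/\eta)$. The same bound covers $\mathbf E|W(t)|$.
- For $s<2T$ we have $\Gamma^i(s,t)\le CT+\Gamma^i(2T,t)$. For large $t$, the last share absorbs $CT$.

Apply Lemma 2, note that $\mathbf Ex^i_t=\mathbf EX^{i,g}_t$, and average over $t$. Since $T\le CN^2h^{-4/3}\log^2(1/h)$, we obtain
$$J^{\tilde g}\le J^g+CN\Big(\frac\alpha h+\sqrt{T\log(T/\eta)}\Big)\le J_c+CN^2h^{-2/3}\log^{3/2}(1/h).$$

By Lemma 1, $1/h\le CN\ell J_c$. Also $J_c\ge aN$, because every arrival is counted for at least one slot. These two facts give the stated bound. For the last assertion, (3) gives $\Phi\to\infty$, so $J_c\to\infty$ by Lemma 1. $\square$

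## 7 The Case of Expander Networks

**Theorem 3.** There are $14$-regular graphs with arbitrarily large $N$ such that, for $\mu_i=1/2$ and $\lambda_i=1/2-1/N$,
$$J_c\le30N\qquad\text{and}\qquad J_d\ge cN\log\log N .$$

*Proof.* Take $14$-regular Ramanujan graphs, whose second eigenvalue is at most $2\sqrt{13}$ (Lubotzky et al. 1988). By the inequality of Alon and Milman (1985),
$$|\partial S|\ge(14-2\sqrt{13})\frac{|S|(N-|S|)}N\ge2\min(|S|,N-|S|).$$

*The centralized cost.* Number the stations $1,\dots,N$. Put $W_0=0$ and
$$W_{t+1}=\Big(W_t+\sum_i(A^i_t-D^i_t)\Big)^+,\qquad z^i_t=\Big\lfloor\frac{W_t+i-1}N\Big\rfloor .$$
Then $\sum_iz^i_t=W_t$ and $|z^i_{t+1}-z^i_t|\le1$.

The integers $d_i=A^i_t-D^i_t-(z^i_{t+1}-z^i_t)$ lie in $[-2,2]$ and have a nonpositive sum. Raise negative entries toward zero until the sum is zero. Then $|d(S)|\le|\partial S|$ for every $S$. By the integral max-flow min-cut theorem, there are orders with net outflow $d_i$ at each station $i$.

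With these orders, $\Gamma^i(s,t)\le z^i_t-z^i_s\le z^i_t$. Property 2(b) gives $\mathbf EW_t\le N/4$. Lemma 2 then gives $J_c\le30N$.

*The decentralized cost.* Let $g$ be decentralized with $J^g<\infty$, and put $T=\lceil4J^g/N\rceil$. Let $e_t$ be the expected number of empty stations at time $t$. By (1),
$$\mathbf EX_{t+1}(V)-\mathbf EX_t(V)=e_t/2-1 .$$
Since $J^g<\infty$, there is a sequence $n\to\infty$ along which $\mathbf EX_n(V)/n\to0$. Along it, $n^{-1}\sum_{t<n}e_t\to2$.

Fix the history before slot $t$, and suppose $X_t(V)\le NT/2$. Consider the continuation in which $A=0$ and $D=1$ at every station for $T$ slots. A station that is nonempty at all times $t,\dots,t+T-1$ serves $T$ customers. So in this continuation at least $N/2$ stations are empty at one of these times.

Let $i$ be one of them. Under a decentralized policy, influence travels at most one link per slot. Hence $i$ is also empty at that time whenever the true variables agree with this continuation at all stations within distance $T$ of $i$. This event is independent of the history and has probability at least $4^{-T14^{T+1}}$. Therefore
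$$\sum_{s=t}^{t+T-1}e_s\ge\frac N2\,4^{-T14^{T+1}}\,\mathbf P\big(X_t(V)\le NT/2\big).$$

Average over $t\le n-T$ along the chosen sequence. By Markov's inequality, the average of the last probability is at least $1/2-o(1)$. Thus $8T\cdot4^{T14^{T+1}}\ge N$. This gives $T\ge c\log\log N$, and the claim follows for large $N$. $\square$

## 8 Discussion and Conclusion

We return to the questions of Section 1, under Assumptions 1 and 2.

Communicating only through routing costs at most a factor $C\ell^7$, whatever the load. Slack limits how fast a link can carry signals. By Lemma 1, the same slack limits how much even a centralized controller can use the link to offset fluctuations. The two limits agree up to logarithmic factors.

Under $\hat g$, no controller estimates the state of the network. Each station signals a single running quantity, the unbalanced fluctuation of its subtree, to a single partner. The minimum cuts $\kappa_i$ determine how fast it does so.

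The equality of Ouyang and Teneketzis (2014) survives to first order in heavy traffic on every fixed graph. It fails by an unbounded factor on large expanders. That lower bound uses only the finite speed of information, so it would hold even if neighbors could exchange arbitrary messages once per slot.

We have not determined the exact worst-case order of $J_d/J_c$, which lies between $\log\log N$ and $\log^7N$. Our results also do not cover nonlinear holding costs, unbounded degrees, or vanishing arrival rates.

## Appendix A: Proofs of the Results in Section 3

*Proof of Lemma 1.* Let $g$ be a centralized policy with $J=J^g<\infty$. Let $B^i_t=D^i_t1_{\{X^i_t=0\}}$ be the unused service.

Choose $n\to\infty$ along a sequence on which $\mathbf EX_n(V)/n\to0$. Pass to a subsequence on which the averages over $t<n$ of $\mathbf E(U^{ij}_t-U^{ji}_t)$, $\mathbf EB^i_t$ and $\mathbf EX^i_t$ converge. Call the limits $f_{ij}$, $\varepsilon_i$ and $x_i$. By (1), $\varepsilon_i=\mu_i-\lambda_i+\sum_jf_{ij}$, so $f$ is a plan. Also $x(V)\le J$. In this proof, $\delta$ and $\kappa_i$ refer to this plan.

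*One set.* For $S\subseteq V$ we have $X_{t+1}(S)-X_t(S)=\xi_t(S)+Q_t$, where
$$Q_t=\sum_{i\in S}(B^i_t-\varepsilon_i)-\sum_{i\in S,\ j\notin S}\big(U^{ij}_t-U^{ji}_t-f_{ij}\big).$$
Here $|B^i_t-\varepsilon_i|\le B^i_t+\varepsilon_i$. If $y\in[-1,1]$ and $f_{ij}\ge0$, then $|y-f_{ij}|\le(1-y)+(1-f_{ij})$, and the case $f_{ij}<0$ is symmetric. Hence the limiting average of $\mathbf E|Q_t|$ is at most $2\delta(S)$.

A sum of $k$ distinct variables $\xi^i_t$ has second moment at least $a(1-a)k$ and fourth moment at most $Ck^2$. By Hölder's inequality, its mean absolute value is at least $c_0\sqrt k$, where $c_0>0$ depends only on $a$. Summing the increments of $X_t(S)$ over $T$ slots gives
$$c_0\sqrt{|S|T}\le\mathbf EX_t(S)+\mathbf EX_{t+T}(S)+\sum_{s=t}^{t+T-1}\mathbf E|Q_s| .$$
Averaging over $t<n-T$, we get $c_0\sqrt{|S|T}\le2x(S)+2T\delta(S)$.

Suppose that $\delta(S)\le\kappa$, where $0<\kappa\le c_0/4$. Take $T=\lfloor c_0^2|S|/(16\kappa^2)\rfloor\ge1$. Then $2T\kappa\le\frac12c_0\sqrt{|S|T}$, and so
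$$x(S)\ge c|S|/\kappa.\tag{8}$$

*Many sets.* The set $\{i:\kappa_i\le\kappa\}$ is covered by sets $S$ with $\delta(S)\le\kappa$. Cut functions satisfy
$$\delta(S\setminus S')+\delta(S'\setminus S)\le\delta(S)+\delta(S').$$
So if two sets of the cover intersect, the intersection can be removed from one of them while keeping its cut at most $\kappa$. The union does not change. Repeating this produces a disjoint cover, and summing (8) over it gives
$$\#\{i:\kappa_i\le\kappa\}\le C\kappa J .$$
This also holds for $\kappa>c_0/4$, because $J\ge aN$. Hence the $k$th smallest of the $\kappa_i$ is at least $k/(CJ)$. Therefore $\Phi\le CJ\sum_{k\le N}1/k\le C\ell J$. $\square$

*Proof of Lemma 2.* The case $t=0$ is trivial. Otherwise let $r<t$ be the last time with $X^i_r\le\Delta$. Then $X^i_{r+1}\le2\Delta+1$.

In slots $r+1,\dots,t-1$ the queue exceeds $\Delta$. So no service is unused, and all orders of station $i$ are executed. The inflow never exceeds what the neighbors order. Hence $X^i_t\le X^i_{r+1}+\Gamma^i(r+1,t)$. $\square$

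*Proof of Lemma 3.* Let $f^*$ attain the minimum in (2), and let $\delta^*_e$ be its slacks. Each $\kappa_i(f^*)$ is at least $1/\Phi$. So for each $i$ there is a flow of value $1/\Phi$ from $i$ to $o$ within the capacities $\delta^*$. Let $\varphi$ be the average of these $N$ flows. Then
$$|\varphi_e|\le\delta^*_e,\qquad\sum_{j\in V}\varphi_{ij}+\varphi_{io}=\frac1{N\Phi}.$$

Put $f=(1-h)(f^*+\varphi/2)$ on the links. Since $|f^*_e+\varphi_e/2|\le1-\delta_e^*/2$, each link has slack at least $\max(h,\delta_e^*/2)$. At station $i$,
$$\varepsilon_i\ge\delta^*_{io}+\frac12\Big(\frac1{N\Phi}-\delta^*_{io}\Big)-h\Delta=\frac{\delta^*_{io}}2+\frac1{4N\Phi}\ge\max\Big(h,\frac{\delta^*_{io}}2\Big).$$

Let $\delta_e$ be the smaller of $N/\Phi$ and the slack of $f$ on $e$. Then $\kappa_i\ge\min(\kappa_i(f^*)/2,\,N/\Phi)$. Hence $\sum_i1/\kappa_i\le2\Phi+\Phi$. $\square$

## Appendix B: Proofs of the Results in Section 4

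We use the following theorem. A family of sets is *laminar* if any two of its members are nested or disjoint.

**Property 3** (Räcke 2002). Every connected undirected graph with $n$ vertices and positive capacities $\delta_e$ has a laminar family $\mathcal L$ of vertex sets with the following property. Suppose demands between pairs of vertices are given, and that for each $S\in\mathcal L$ the total demand of the pairs separated by $S$ is at most the capacity of the cut $S$. Then the demands can be routed fractionally with load $O(\log^3n)\,\delta_e$ on every edge $e$.

*Proof of Lemma 4.* Apply Property 3 to $H$. Order the vertices so that every member of $\mathcal L$ is an interval.

For each value $r$, arrange the class $V_r=\{i:r_i=r\}$ in a balanced binary search tree for this order. Let $o$ be the parent of its root. Place a demand $r_i$ between $i$ and $\pi(i)$.

Fix $S\in\mathcal L$. For a non-root $i$, the members of its class that lie strictly between $i$ and $\pi(i)$ are descendants of $i$. So the pairs $(i,\pi(i))$ with $i$ on one level of one tree span intervals with disjoint interiors. The interval $S$ separates at most two of them. Thus $S$ separates at most $C\ell$ pairs of each class.

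If $S$ separates a pair of class $r$, then it separates some station of $V_r$ from $o$, so $r\le\delta(S)$. The values $r$ are distinct powers of two. The demand across $S$ is therefore at most
$$C\ell\sum_{r\le\delta(S)}r\le C\ell\,\delta(S).$$
By Property 3, the demands can be routed with loads at most $C\ell^4\delta_e$. Decomposing each flow into simple paths gives random paths $P_i$ that satisfy (iii).

Now consider each $i$ with $\pi(i)\ne o$. If $P_i$ visits $o$ with probability at least $1/2$, condition on this event, stop the path at $o$, and reset $\pi(i)=o$. Otherwise condition $P_i$ to avoid $o$. This gives (ii), preserves (i), and at most doubles the loads.

Divide (iii) by $\delta_e$ and sum over the at most $CN$ edges of $H$. This gives
$$\sum_ir_i\,\mathbf E[\text{length of }P_i]\le C\ell^4N .$$
Finally, condition each $P_i$ to have at most twice its mean length. This at most doubles the loads again, and it gives (iv). $\square$

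*Proof of Lemma 5.* By Lemma 4(iii) and $p_e\le C/\delta_e$, we can choose a power of two $\gamma\in[\ell^4,C\ell^4]$, with $\gamma\ge\max_ir_i$, such that
$$\sum_i\frac{\mathbf P(e\in P_i)}{q_i}\le\frac1{24bp_e}\qquad\text{for every }e.$$

All $w_e$ and $q_i$ are powers of two. Let $\Pi$ be the largest of them. For each $i$ and each interval $[nq_i,(n+1)q_i)$ inside $[0,\Pi)$, choose a uniform launch slot and a copy of $P_i$, all independently. Repeat these carriers with period $\Pi$ over all integer times.

A carrier is assigned to a given frame of $e$ exactly when it reaches $e$ in a certain set of $w_e$ consecutive slots. At most one of its periodic copies can do so. The number assigned to the frame is therefore a sum of independent indicators, with mean
$$w_e\sum_i\frac{\mathbf P(e\in P_i)}{q_i}\le\frac m6 .$$
By the Chernoff bound, this number exceeds $m$ with probability at most $2^{-m}$.

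By (4), $w_{e'}/w_e\le CN^2$ and $q_i/w_e\le\gamma\delta_e/r_i\le C\ell^4N^2$. So one period contains at most $C\ell^4N^3$ frames in total. For a suitable power of two $m\le C\ell$, this number is less than $2^m$, and some outcome satisfies (ii). Fix that outcome and discard the carriers with negative launch times. Then (i) holds as well.

Finally, $\Lambda_i\le CbmL_i$. By Lemma 4(iv),
$$\sum_i\frac{\Lambda_i}{q_i}\le\frac{Cm}\gamma\sum_ir_iL_i\le C\ell N .\qquad\square$$

## Appendix C: Proofs of the Results Associated with Steps 1–3 of the Proof of Theorem 1

*Proof of Lemma 6.* Arrivals, departures and streams contribute at most
$$M^i(t)-M^i(s)-\varepsilon_i(t-s)+4\Delta$$
to $\Gamma^i(s,t)$. It remains to compare the net orders caused by carriers with $b(\mathrm{In}^i-\mathrm{Out}^i)$. We do this one carrier at a time.

The *visit* of a carrier to $i$ is the closed time interval during which it occupies an edge incident to $i$. Visits disjoint from $[s,t]$ contribute nothing. The carriers that occupy a given edge at a given time are assigned to at most three of its frames. So at most $Cm$ visits contain $s$ or $t$, and each of them contributes at most $Cb$.

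Every other visit lies inside $(s,t)$. The carrier enters $i$, or is launched there, with some value $\sigma$. This adds $b\sigma$ to the difference between the net orders and $b(\mathrm{In}^i-\mathrm{Out}^i)$. The term is cancelled if the carrier is delivered to $i$, or if it leaves over a link with its value intact. Only two cases remain, and each contributes at most $b$ per carrier.

- The outgoing berth is jammed. There are at most $\mathrm{Jam}^i(s,t)$ such carriers.
- The carrier leaves along the edge to $o$. Its frame on that edge lies in $[s,t)$, so there are at most $m(t-s)/w_{io}$ such carriers. Together they contribute at most $(t-s)/(4p_{io})\le\delta_{io}(t-s)/4$.

The lemma follows from $\varepsilon_i\ge\delta_{io}\ge h$. $\square$

*Proof of Lemma 7.* We first describe the constituents. The batches of a child $j$ fall due once every $\tau_j$ slots, and $\tau_j$ divides $\tau_i$. Induction down the tree gives two facts for every station $j$ in the subtree of $i$.

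- The constituents of $(i,n)$ that belong to $j$ are consecutive, and there are at most $\tau_i/\tau_j$ of them.
- Different values of $n$ have disjoint sets of constituents.

Suppose that all constituents other than $(i,n)$ were launched in full and delivered intact. The rounded increments of each station then telescope, so
$$|bZ_i(n)-\Xi_i(n)|\le bn_i\le\beta_i/2 .$$
By induction up the tree, outside $F_i(n)\cup F'_i(n)$ every constituent is launched in full. In particular, $|Z_i(n)|\le k_i$ there.

In all cases, each child contributes at most $k_i$ to $|Z_i(n)|$. Hence $b|Z_i(n)|\le R_i(n)+3\beta_i$. Let $\hat Z_i(n)$ be $Z_i(n)$ clipped to $[-k_i,k_i]$, with $\hat Z_i(-1)=0$. We conclude that
$$b\big(Z_i(n)-\hat Z_i(n)\big)\le(R_i(n)+3\beta_i)1_{F_i(n)}+4\beta_i1_{F_i'(n)}.\tag{9}$$

Put $s'=n_0\tau_i$ and $t'=n_1\tau_i$. We make three comparisons.

- $M^i(t)-M^i(s)$ differs from $M^i(t')-M^i(s')$ by at most $R_i(n_0)+R_i(n_1)$.
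- Window $n$ launches the total value $\hat Z_i(n-1)$. So $\mathrm{Out}^i(s,t)$ differs from $\sum_{n=n_0}^{n_1-1}\hat Z_i(n)$ by at most $4k_i$.
- A batch due before $t'$ is delivered before $t$. Conversely, a carrier of a child $j$ that is delivered before $t$, but whose batch is not due before $t'$, was launched in $[t'-\Lambda_j-\tau_j,\,t)$. There are at most $\Lambda_j/q_j+2k_i+2$ such carriers. The same holds at $s$. So $\mathrm{In}^i(s,t)$ differs from the delivered value of the batches due in $[s',t')$ by at most $Ck_i+2\sum_j\Lambda_j/q_j$.

Together with the definition of $Z_i(n)$, these comparisons give
$$\Psi^i(s,t)\le b\sum_{n=n_0}^{n_1-1}\big(Z_i(n)-\hat Z_i(n)\big)+R_i(n_0)+R_i(n_1)+C\beta_i+2b\sum_{j:\ \pi(j)=i}\frac{\Lambda_j}{q_j}+\sum_{n=n_0}^{n_1}Y^3_n .$$
Now apply (9) and the bound $R_i(n)\le\beta_i+R_i(n)1_{F_i(n)}$. $\square$

*Proof of Lemma 8.* Different values of $n$ have disjoint constituents. So the $Y^1_n$ are functions of disjoint sets of variables $\xi^j_t$. The $Y^2_n$ depend on disjoint sets of berths, and so do the $Y^3_n$. Distinct berths with the same sender use disjoint slots. This proves independence within each sequence.

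By (4),
$$\frac{\theta_i}{\beta_i}=\min\Big(1,\frac{h\gamma}{4r_i}\Big)\ge\frac c{N^2},\tag{10}$$
where $c$ does not depend on $K$ or $K'$.

*The first sequence.* By (5), $\beta_j^2\ge K\ell\,n_j\tau_j$ for every $j$. Each $\Xi_j(n')$ is a sum of at most $n_j\tau_j$ distinct variables $\xi$. Property 1 gives
$$\mathbf P\big(|\Xi_j(n')|>\beta_j/2\big)\le2e^{-K\ell/8},\qquad\mathbf P\big(R_i(n)>x\beta_i\big)\le2e^{-K\ell x^2/2}.$$
Since $\tau_i/\tau_j=k_i/k_j\le2N$, a batch has at most $2N^2$ constituents. Hence $\mathbf P(F_i(n))\le6N^2e^{-K\ell/8}$. By the Cauchy–Schwarz inequality,
$$\mathbf Ee^{Y^1_n/\beta_i}\le1+\mathbf P(F_i(n))^{1/2}\big(\mathbf Ee^{4R_i(n)/\beta_i+6}\big)^{1/2}\le1+CNe^{-K\ell/16},$$
where $C$ does not depend on $K\ge1$. By (10), the right side is at most $1+\theta_i/\beta_i$ when $K$ is a large enough constant. Fix such a $K$.

*The other two sequences.* From (4), (5) and $N\le1/h$, we get $k_i\le\tau_i\le bh^{-C}$, where $C$ does not depend on $K'$.

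The event $F_i'(n)$ involves at most $Nk_i$ carriers, and hence at most $N^2k_i$ berths. The variable $Y^3_n$ involves at most $\tau_i$ berths, and $b\le\beta_i$. Therefore
$$\mathbf Ee^{Y^2_n/\beta_i}\le1+2e^4N^2k_ie^{-ab},\qquad\mathbf Ee^{Y^3_n/\beta_i}\le\exp\big(4\tau_ie^{-ab}\big).$$
Since $b\ge K'\log(1/h)$ and $h\le1/8$, (10) shows that both are at most $e^{\theta_i/\beta_i}$ when $K'$ is a large enough constant. $\square$

## Appendix D: Proof of the Result Associated with Step 1 of the Proof of Theorem 2

*Proof of Lemma 9.* Call a period *bad* if one of its at most $2N^2b$ scheduled signals is jammed. Periods are bad independently, with a common probability at most $4N^2be^{-ab}$.

Let $B_n$ be the number of periods among $0,\dots,n-2$ whose totals are not all known to every controller at the start of period $n$. Thus $B_0=0$, and period $n$ is late exactly when $B_n>0$.

In a sweep with no jammed signal, the oldest outstanding total of each station reaches every controller. Each period adds one new total per station and contains two sweeps. Hence $B_{n+1}\le(B_n-1)^+$ if period $n$ is not bad, and $B_{n+1}\le B_n+1$ in any case.

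Suppose $B_{n'}=0$. Each late period in $(n',n'']$ follows either a bad period or a period in which $B$ decreased. The number of decreases is at most the number of bad periods. So the number of late periods in $(n',n'']$ is at most twice the number of bad periods in $[n',n'')$.

Since $\Delta\ge\eta/5$, the maximum in the lemma is either zero or attained at the start $s=(n'+1)T$ of a run of late periods. Let $n''$ be the period containing slot $t-1$, and put $k=n''-n'$. Then $t-s\ge(k-1)T$, and $\eta T/5\ge2$. The maximum is therefore at most
$$2+\max_{k\ge0}\sum_{j=1}^k\Big(2\Delta T\,1_{\{\text{period }n''-j\text{ is bad}\}}-2\Big).$$
By (6), the summands have mean at most $-1$ and variance at most $1$. Property 2(b) completes the proof. $\square$
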